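\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\xs}{x_\star}
\newcommand{\zs}{z_\star}
\newcommand{\xh}{\widehat x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{The gradient complexity of nonlinear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
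\maketitle

\begin{abstract}
We study the recovery of a unit vector in $\R^d$ from $n\approx\alpha d$ random polynomial equations, possibly noisy, that are accessed through a gradient oracle. When the equations have a linear term, message passing reaches an explicit accuracy with a number of queries independent of $d$. We prove that, for all but finitely many $\alpha$, no randomized algorithm does better with $o(d^2)$ queries, or even with $o(d^3)$ arbitrary adaptive linear measurements of the coefficients.

For noiseless equations this gives a sharp threshold $\alpha_\star$. Above it, $O(\log(1/\epsilon))$ queries suffice. For $1<\alpha<\alpha_\star$ the solution is unique, but $\Omega(d^2)$ queries are necessary even at constant accuracy. The exponent $2$ cannot be improved in general.
\end{abstract}

\section{Introduction}

Nonlinear models are usually fitted to data by repeatedly evaluating predictions and their gradients. The number of evaluations is therefore a basic measure of how difficult a regression problem is. For linear models it is well understood, even when the algorithm is randomized and its computation is unrestricted. This paper studies the same quantity for the natural nonlinear extension of Gaussian linear regression.

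\paragraph{First order methods for linear regression.}
Consider $n\approx\alpha d$ consistent Gaussian linear equations in $d$ unknowns. If $\alpha>1$, gradient descent solves them in $O(\log(1/\epsilon))$ steps. The square case is ill conditioned, and Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} use it to show that nearly $d$ gradient queries are needed for linear systems at inverse polynomial accuracy. No linear instance can be harder, because $d$ queries reveal the whole matrix.

\paragraph{The hard phase.}
Now replace each linear form by a Gaussian random polynomial \cite{Fyo,Ber}. It is still true that $\alpha>1$ equations per unknown determine the solution, and the problem is well conditioned near it. Finding that neighborhood is the difficulty. For many inference problems, statistical physics predicts a \emph{hard phase} in which approximate message passing (AMP) stalls far from the truth and no efficient method does better \cite{ZK}. Existing optimality theorems for AMP compare it with methods that run for a fixed number of iterations, or with polynomials of fixed degree. They leave open whether a long run, many restarts, or Newton steps could get past the point where AMP stops.

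\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Equations per unknown & Accuracy & Gradient queries\\ \hline\hline
$\alpha>\alpha_\star$ & $\epsilon$ & $O(\log(1/\epsilon))$\\ \hline
$1<\alpha<\alpha_\star$ & small constant & $\Omega(d^2)$\\ \hline
$\alpha_1\le\alpha<\alpha_\star$, odd cubic equations & small constant & $\Theta(d^2)$\\ \hline
\end{tabular}
\caption{Solving consistent random polynomial systems with a linear term (Corollary~\ref{cor:solve}). The threshold $\alpha_\star$ is given by \eqref{eq:astar}, and $\alpha_1$ is a universal constant.}
\end{table}

\paragraph{Our results.}
We prove that the predicted barrier holds unconditionally for every algorithm that makes $o(d^2)$ gradient queries, at every noise level and sample ratio. A constant number of queries generically reaches the barrier. The best achievable accuracy is thus asymptotically the same for every budget between a large constant and $o(d^2)$. For some cubic ensembles it then jumps: $O(d^2)$ queries recover the solution.

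\paragraph{Arbitrary algorithms.}
The lower bound assumes no stability, span, memory or running time restriction. It also holds for a much stronger oracle that returns any linear functional of the coefficients. In particular, it covers $o(d^2)$ steps of stochastic gradient descent, discretized Langevin dynamics or simulated annealing, and $o(d)$ exact Newton or Gauss--Newton steps.

\paragraph{Related Work.}
Randomized matrix-vector lower bounds were developed in \cite{SER,BHSW} and have recently been sharpened for linear systems \cite{DEM,Sha}. Our use of a likelihood ratio truncated at the first moment of progress is inspired by \cite{SER}. For a single spiked tensor of signal strength $\lambda$, the recent paper \cite{TPCA} gives adaptive lower bounds of order $d^2/\lambda^4$, with matching algorithms for a range of polynomially large $\lambda$. Those bounds keep the correlation with the signal small. In our problem the algorithm does acquire a constant correlation, and the task is to find exactly where it must stop.

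The closest results on that question are due to Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MWu}. For generalized linear and low-rank models, they show that Bayesian AMP is optimal among general first order methods with a fixed number of iterations. Montanari and Wein \cite{MWe} treat constant-degree polynomials in rank-one matrix estimation. We know of no earlier bound that matches AMP against arbitrary algorithms with superlinearly many gradient queries.

Our ensemble was studied by replica methods in \cite{Fyo,Ber}. The fixed point equation below is the usual replica-symmetric one, and we do not claim it as new. For random equations without a planted solution, Montanari and Subag \cite{MS23,MS26} give an algorithm and prove it optimal among Lipschitz algorithms, in the spirit of \cite{HS}.

\paragraph{Proof Techniques.}
As in \cite{BHSW}, the unmeasured part of a Gaussian instance remains random. After $d$ queries, however, the query points may span $\R^d$, and no untouched corner is left. We replace the corner by a regularity lemma. Given $o(d^3)$ measurements, every point $x$ has a center $b$, lying in one of $e^{o(d)}$ subspaces of bounded dimension, such that the measurements see only a second order expansion from $b$ to $x$. The proof combines a Gaussian covering argument of Lata{\l}a \cite{Lat} with an energy increment in the style of \cite{FK}.

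We then give the algorithm an approximate AMP fixed point for free, and consider the first time it makes a small amount of further progress. Just before that time, the center of the true solution is close to the fixed point, and the likelihood reduces to a Gaussian integral. Local stability of the fixed point makes this integral exponentially small. The analysis of the fixed point uses Bolthausen's conditioning method \cite{Bol} and a Gaussian comparison after AMP, as in \cite{Cel}.

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $P_W,P_W^\perp$ for the projections onto a subspace $W$ and its complement. Limits are taken as $d\to\infty$, and ``with high probability'' means with probability tending to one. The constant $C$ may change from line to line.

\section{Main Results}

\begin{definition}[Gaussian Regression Ensemble]
Fix $\alpha>0$, $\sigma\ge0$ and a nonzero polynomial $\xi(t)=\sum_{p=1}^Pc_p^2t^p$. Let $n/d\to\alpha$, and set
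\[
\cH=\bigoplus_{p=1}^P(\R^d)^{\otimes p},\qquad \phi(x)=(c_px^{\otimes p})_{p\le P},\qquad\text{so that}\quad \ip{\phi(x)}{\phi(x')}=\xi(\ip x{x'}).
\]
Let $G\in\R^n\otimes\cH$ and $e\in\R^n$ be standard Gaussian, and let $\xs$ be uniform on the unit sphere, all independent. The model and the responses are
\[
F(x)=G\phi(x),\qquad y=F(\xs)+\sigma e .
\]
We assume throughout that $\sigma>0$ or $\deg\xi\ge3$.
\end{definition}

The choice $\xi(t)=t$ is linear regression with a Gaussian design, whose Hessian is a Wishart matrix.

\begin{definition}[Query Models]
An algorithm is given $y$ and the parameters of the ensemble. It makes adaptive, randomized queries and returns a unit vector $\xh$. A \emph{gradient query} $(x,w)\in\R^d\times\R^n$ returns $F(x)$ and $DF(x)^\top w$. A \emph{linear measurement} $T\in\R^n\otimes\cH$ returns $\ip GT$.
\end{definition}

Two gradient queries give the gradient of the least squares loss. A gradient query consists of $n+d$ linear measurements, and the full Hessian of the loss takes $O(d^2)$.

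\subsection{Estimation Problems}
For $t\in[0,1)$ and $j\in\{0,1,2\}$ define
\[
R_j(t)=\sigma^2+\xi(1)-\sum_{i=0}^j\frac{\xi^{(i)}(t)(1-t)^i}{i!},\qquad
\gamma(t)=\frac{\alpha\,\xi'(t)}{R_0(t)},\qquad h(t)=\frac t{1-t}-\gamma(t).
\]
Our standing assumption gives $R_0\ge R_1\ge R_2>0$. With the convention $\inf\emptyset=1$, let
\[
q_\star=\inf\{q\in[0,1):h(q)>0\},\qquad q_\circ=\inf\{q\in[0,1):h(q)\ge0\}.
\]

\begin{theorem}[Lower Bound for Nonlinear Regression]\label{thm:main}
For every $\epsilon>0$, every algorithm that makes $o(d^3)$ linear measurements satisfies
\[
\PP\big[\ip{\xh}{\xs}^2\ge q_\star+\epsilon\big]\longrightarrow0 .
\]
In particular, this holds for every algorithm that makes $o(d^2)$ gradient queries.
\end{theorem}

We prove the theorem in Section~\ref{sec:main}. By passing to subsequences, it implies that success with any fixed positive probability requires $\Omega(d^2)$ gradient queries. The next result, proved in Appendix~\ref{app:upper}, supplies the matching algorithms.

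\begin{proposition}[Upper Bounds]\label{prop:upper}
Fix $\epsilon>0$. Each of the following is achievable with high probability.
\begin{enumerate}
\item[(a)] $\ip\xh\xs\ge\sqrt{q_\circ}-\epsilon$, using a number of gradient queries independent of $d$.
\item[(b)] If $\deg\xi=3$, then $\xi(\ip\xh\xs)\ge\xi(1)-\sqrt{R_0(0)\xi'(1)/\alpha}-\epsilon$, using $O(d^2)$ gradient queries.
\end{enumerate}
\end{proposition}

\begin{remark}
Suppose $c_1\neq0$. Then $q_\circ$ and $q_\star$ are the points at which the nonconstant rational function $qR_0(q)/((1-q)\xi'(q))$ first reaches and first exceeds $\alpha$. They coincide unless $\alpha$ is one of its finitely many critical values. For every other $\alpha$, the value $q_\star$ in Theorem~\ref{thm:main} is exact.
\end{remark}

\subsection{Lower Bounds for Solving Polynomial Systems}
Let $\sigma=0$ and $c_1\ne0$. Call a unit vector $x$ an \emph{$\epsilon$-solution} if $|F(x)-y|\le\epsilon\sqrt n$, and set
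\begin{equation}\label{eq:astar}
\alpha_\star=\sup_{0<q<1}\frac{q\,(\xi(1)-\xi(q))}{(1-q)\,\xi'(q)}\ \ge\ 1 .
\end{equation}
This expression equals $1$ in degrees one and two. For $\xi_\lambda(t)=\lambda t+(1-\lambda)t^3$ with $0<\lambda<1$, taking $q=\sqrt\lambda$ shows that $\alpha_\star\ge1/(4\sqrt\lambda)$. So the hard phase can be arbitrarily wide in degree three.

\begin{corollary}[Sharp Threshold]\label{cor:solve}
Let $\sigma=0$, $c_1\neq0$ and $\deg\xi\ge3$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_\star$, then for $\epsilon\le\frac12$, $O(\log(1/\epsilon))$ gradient queries find an $\epsilon$-solution with high probability.
\item[(b)] If $1<\alpha<\alpha_\star$, then $\xs$ is the only solution on the sphere with high probability. There is a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-solution with constant probability requires $\Omega(d^2)$ gradient queries.
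\item[(c)] There is a universal $\alpha_1$ such that, if $\xi=\xi_\lambda$ and $\alpha_1\le\alpha<\alpha_\star$, the gradient complexity is $\Theta(d^2)$ for every fixed $\epsilon\in(0,\epsilon_0]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\alpha>1$. The rows of $DF(\xs)$ are independent Gaussians with covariance at least $\xi'(1)I$. Hence the Hessian of $|F(x)-y|^2/(2n)$ at $\xs$ is at least $\xi'(1)(1-\alpha^{-1/2})^2-o(1)$. By \eqref{eq:deriv} below, the second and third derivatives of this loss are bounded. Gradient descent therefore converges linearly to $\xs$ from a ball of constant radius. For $\xi=\xi_\lambda$ and $\alpha\ge4$, the radius is universal. Part (a) follows from Proposition~\ref{prop:upper}(a), since $q_\circ=1$.

For (b), fix $\delta>0$. If $x$ is a unit vector with $\ip x\xs\le1-\delta$, the entries of $F(x)-y$ are independent with variance at least $2c_1^2\delta$. Thus $|F(x)-y|\le C\epsilon\sqrt n$ has probability at most $(C_\delta\epsilon)^n$. These vectors $x$ have an $\epsilon$-net of size $(3/\epsilon)^d$. Since $\alpha>1$, a union bound and \eqref{eq:deriv} show that for small $\epsilon$, with high probability, all $\epsilon$-solutions satisfy $\ip x\xs>1-\delta$. Together with local strong convexity, this gives uniqueness. Since $\alpha<\alpha_\star$ implies $q_\star<1$, Theorem~\ref{thm:main} gives the lower bound.

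For (c), Proposition~\ref{prop:upper}(b) yields $\ip\xh\xs\ge1-2\sqrt{3/\alpha}$. When $\alpha$ exceeds a universal constant, $\xh$ lies in the ball from which gradient descent converges.
\end{proof}

We do not determine the exact order of the complexity in the rest of the hard phase, where it may exceed $d^2$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first collect the ingredients. Proofs not given here are in Section~\ref{sec:omitted}. For a subspace $W\subset\R^n\otimes\cH$, define the vector $m_W$ and the $n\times n$ matrices $K_W,S_W$ by
\begin{gather*}
m_W(x)=(P_WG)\phi(x),\qquad S_W(x)=\sigma^2I+K_W(x,x),\\
\ip w{K_W(x,x')w'}=\ip{P_W^\perp(w\otimes\phi(x))}{w'\otimes\phi(x')}.
\end{gather*}
Let $\ell_W(x)$ be the density of $\mathcal N(m_W(x),S_W(x))$ at $y$. Throughout, $G'$ is an independent standard Gaussian copy of $G$, and $F'=G'\phi$.

\begin{lemma}[Conditioning]\label{lem:cond}
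Let $W$ be spanned by finitely many measurements, each a function of $\xs$, $y$, earlier outcomes and independent randomness. Suppose $S=S_W(\xs)\succ0$. Given all these data, $G$ has the law of $P_WG+P_W^\perp G'$ conditioned on $G\phi(\xs)+\sigma e=y$. In particular, for $T,T'\perp W$,
\begin{equation}\label{eq:cond}
\E\ip GT=\ip{\omega}{T\phi(\xs)},\qquad
\mathrm{Cov}(\ip GT,\ip G{T'})=\ip T{T'}-\ip{T\phi(\xs)}{S^{-1}T'\phi(\xs)},
\end{equation}
where $\omega=S^{-1}(y-m_W(\xs))$.

Suppose further measurements enlarge $W$ to $W'$. On the event $S_{W'}(\xs)\succ0$, their outcomes have density $\ell_{W'}(\xs)/\ell_W(\xs)$ relative to their law on the input $P_WG+P_W^\perp G'$.
\end{lemma}
\begin{proof}
Each measurement is fixed given the past. Apply Gaussian conditioning and Bayes' rule one measurement at a time. The density ratios telescope.
\end{proof}

A \emph{product tensor} is an element $w\otimes x_1\otimes\dots\otimes x_p$ of $\R^n\otimes\cH$ whose factors have norm at most one.

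\begin{lemma}[Small Projections Have Small Values]\label{lem:small}
Let $W_1\subset W_2\subset\cdots$ be the spans of adaptive measurements of $G'$. For every $L$ there is $C=C(L,P)$ such that, for every $\beta\in(0,1)$, the following holds with probability at least $1-e^{-Ld}$. For all $i$ and all product tensors $T$,
\[
|\ip{P_{W_i}G'}T|\le C\sqrt{n+d},\qquad\text{and}\qquad|\ip{P_{W_i}G'}T|\le C\sqrt{\beta(n+d)}\quad\text{if }|P_{W_i}T|\le\beta .
\]
\end{lemma}
Measuring all coordinates shows that, with the same probability,
\begin{equation}\label{eq:deriv}
\|D^jF'(x)\|\le C\sqrt{\xi(1)(n+d)}\qquad(|x|\le2,\ 0\le j\le3).
\end{equation}
The same statement holds for $F$, which has the same unconditional law.

\begin{definition}[Flat Vectors]
Let $U\subset\R^n$ be a subspace. A vector $\zeta$ in the unit ball is \emph{$\beta$-flat} for $(W,U)$ if $|P_WT|\le\beta$ for every product tensor $T=w\otimes x_1\otimes\dots\otimes x_p$ of either of the following kinds: at least three of the $x_i$ equal $\zeta$, or at least two of them equal $\zeta$ and $w\perp U$.
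\end{definition}

The next lemma is the source of the exponent $3$.

\begin{lemma}[Regularity]\label{lem:reg}
For all $\beta,C_0>0$ there are $c,m>0$ such that the following holds for large $d$. Let $\dim W\le cd^3$, let $V\subset\R^d$ be a subspace, let $r\in\R^n$, and let $J:V^\perp\to\R^n$ satisfy $\|J\|\le C_0\sqrt d$. Then there are a subspace $U\ni r$ with $\dim U\le\beta d$ and a family $\cE$ of at most $2e^{\beta d}$ subspaces of $V^\perp$, each of dimension at most $m$, such that every $z\in V^\perp$ with $|z|\le1$ has an $E\in\cE$ for which
\begin{equation}\label{eq:flat}
\zeta=z-P_Ez\ \text{ is $\beta$-flat for }(W,U),\qquad|P_UJ\zeta|\le\beta\sqrt d .
\end{equation}
\end{lemma}

We also need the spectrum of a Wishart matrix plus a GOE matrix. Let $X\in\R^{n\times d}$ be standard Gaussian. Let $M$ be an independent GOE matrix, normalized by $\E(x^\top Mx)^2=2|x|^4/d$. For $u,v\ge0$, the empirical spectral distribution of $uX^\top X/d-vM$ converges to a compactly supported law $\nu_{u,v}$. By \cite{MP,SB}, for large $\Lambda$ the transform $g=\int(s+\Lambda)^{-1}d\nu_{u,v}(s)$ satisfies
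\[
\Lambda=\Lambda_{u,v}(g):=\frac1g+v^2g-\frac{\alpha u}{1+ug}.
\]
To $t\in[0,1)$ and $\rho\in\R^n$ we associate the parameters
\begin{equation}\label{eq:uv}
u=\frac{\xi'(t)}{R_1(t)},\qquad v^2=\frac{\xi''(t)|\rho|^2}{dR_1(t)^2},\qquad\Lambda(t,\rho)=\Lambda_{u,v}(1-t).
\end{equation}
Note that $1+u(1-t)=R_0(t)/R_1(t)$. Direct differentiation gives
\begin{equation}\label{eq:stab}
\Lambda_{u,v}'(1-t)=-h'(t)\qquad\text{when }|\rho|^2/d=\alpha R_1(t)^2/R_0(t).
\end{equation}

\begin{lemma}[Facts about the Spectrum]\label{lem:rmt}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $L,C_1,\beta>0$ and $t_1<1$. For large $d$, with probability at least $1-e^{-Ld}$, the following holds for all $b$ with $t=|b|^2\le t_1$ and all $|\rho|\le C_1\sqrt d$. The empirical spectral distribution of
\[
\frac{DF'(b)^\top DF'(b)-\ip\rho{D^2F'(b)}}{dR_1(t)}
\]
is within $\beta$ of $\nu_{u,v}$ in the bounded Lipschitz metric.
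\item[(b)] If $\tau>0$, $\Lambda'_{u,v}(\tau)<0$ and $\Lambda=\Lambda_{u,v}(\tau)$, then $\nu_{u,v}$ is supported in $(-\Lambda,\infty)$ and
\begin{equation}\label{eq:logpot}
\int\log(s+\Lambda)\,d\nu_{u,v}(s)=\alpha\log(1+u\tau)-\tfrac12v^2\tau^2+\Lambda\tau-1-\log\tau.
\end{equation}
\end{enumerate}
\end{lemma}

We may assume $q_\star<1$. Since $h$ is rational, $h'>0$ on an interval immediately to the right of $q_\star$. We can therefore fix $\bar q<1$ with $q_\star<\bar q\le q_\star+\epsilon/4$ and
\begin{equation}\label{eq:qbar}
h(\bar q)>0,\qquad h'(\bar q)>0,\qquad h<h(\bar q)\ \text{ on }[0,\bar q).
\end{equation}
The next proposition describes the information that we reveal for free. Given a subspace $V\subset\R^d$, let $\cH_j\subset\cH$ be the span of the tensors $x_1\otimes\dots\otimes x_p$ with exactly $j$ factors in $V^\perp$ and the others in $V$. These spaces are mutually orthogonal.

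\begin{proposition}[Warm Start]\label{prop:warm}
There are $\kappa,C_0>0$ such that the following holds for every $\beta>0$. There is a $\sigma$-field $\cF_0$ that determines $y$, subspaces $V\subset\R^d$ and $Y\subset\R^n$ of bounded dimension, the point $a=P_V\xs$, a subspace $W_0$ of dimension $O(d)$, and $P_{W_0}G$. These satisfy
\begin{equation}\label{eq:W0}
\R^n\otimes\phi(a)\ \subset\ W_0\ \subset\ (\R^n\otimes\cH_0)\oplus(Y\otimes\cH_1).
\end{equation}
Put $q=|a|^2$. Given $\cF_0$, the vector $\zs=\xs-a$ has the uniform law $\pi$ on the sphere of radius $\sqrt{1-q}$ in $V^\perp$, and $\ell_{W_0}(a+z)$ takes a constant value $\ell_0$ on this sphere. Given $\cF_0$ and $\xs$, the law of $G$ is as in Lemma~\ref{lem:cond} with $W=W_0$.

Let $r=y-F(a)$, and let $J$ and $H$ be the restrictions of $DF(a)$ and $\ip r{D^2F(a)}$ to $V^\perp$. The following event $\cS$ has high probability:
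\begin{enumerate}
\item[(i)] $|q-\bar q|\le\beta$ and $\big||r|^2/n-R_1(\bar q)^2/R_0(\bar q)\big|\le\beta$;
\item[(ii)] $\log\ell_0\ge-\frac n2\log(2\pi R_0(q))-|r|^2/(2R_1(q))-\beta d$;
\item[(iii)] $\|J\|\le C_0\sqrt d$ and $|J^\top r|\le\beta\sqrt d\,|r|$;
\item[(iv)] $Q:=(J^\top J-H)/R_1(q)+\Lambda(q,r)\,dI\succeq\kappa dI$ on $V^\perp$.
\end{enumerate}
\end{proposition}

Conditionally on $\cF_0$, let $\QQ$ be the law under which $G$ is replaced by $P_{W_0}G+P_{W_0}^\perp G'$. Let $\cG$ be the event that $F'$ satisfies \eqref{eq:deriv} and Lemma~\ref{lem:rmt}(a), with $t_1=(1+\bar q)/2$ and a large $C_1$. Then $\QQ[\cG^c]\le2e^{-Ld}$.

We will choose $L$ first, then a small $s_0>0$, and then $\beta$. In the rest of this section, $C$ may depend on the ensemble, $\bar q$ and $L$, but not on $s_0$ or $\beta$.

Given subspaces $U\subset\R^n$ and $E\subset V^\perp$, write each $z$ in the support of $\pi$ as $\Delta+\zeta$ with $\Delta=P_Ez$. Put $b=a+\Delta$ and $t=|b|^2$. Let $\ell^\circ_{U,E}(z)$ be the Gaussian density at $y$ with mean and covariance
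\begin{equation}\label{eq:jet}
m^\circ=F(b)+DF(b)\zeta+\tfrac12P_UD^2F(b)[\zeta,\zeta],\qquad S^\circ=R_1(t)P_U^\perp+R_2(t)P_U .
\end{equation}
This is the likelihood of $a+z$ for an observer who knows only the expansion \eqref{eq:jet} at $b$. Our main estimate says that such an observer cannot make progress.

\begin{proposition}[Local Barrier]\label{prop:barrier}
Let $s_0,\beta$ be small, $m$ fixed and $d$ large. Under $\QQ$, on $\cS\cap\cG$, the following holds for all $U\ni r$ with $\dim U\le\beta d$ and all $E,E'\subset V^\perp$ of dimension at most $m$. If
\[
\Omega=\big\{z:\ |P_Ez|^2\le s_0\le|P_{E'}z|^2,\quad|P_UJ(z-P_Ez)|\le\beta\sqrt d\big\},
\]
then
\[
\int_\Omega\ell^\circ_{U,E}\,d\pi\le\ell_0\exp\!\big(-\kappa s_0d/8+C(s_0^{3/2}+\beta)d\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the random seed of the algorithm. Reveal $\cF_0$, then measure $J$ and $H$, and let $W_1\supset W_0$ be the resulting span. Now run the algorithm, adding its measurements one at a time to obtain $W_2\subset\dots\subset W_N$. Let $\cF_i$ be generated by $\cF_0$ and the outcomes up to $W_i$. Then $N$ and $\dim W_N$ are $o(d^3)$, the space $W_i$ is determined by $\cF_{i-1}$, and $\cS\in\cF_1$. We work on $\cS$.

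\emph{The first moment of progress.} For $2\le i\le N$, apply Lemma~\ref{lem:reg} to $W_i$. The resulting pair $(U_i,\cE_i)$ is determined by $\cF_{i-1}$. For $i=1$, take $U_1=\spn(r)$ and let $\cE_1$ contain only the zero subspace. This pair also satisfies \eqref{eq:flat}, by \eqref{eq:W0} and (iii). Finally, let $\cE_{N+1}=\{\spn(P_V^\perp\xh)\}$.

Say that $\zs$ is \emph{exposed} at time $i$ if $|P_E\zs|^2\ge s_0$ for some $E\in\cE_i$. It is not exposed at time $1$. For $E\in\cE_{N+1}$ we have $\ip\xh\xs^2\le q+|P_E\zs|^2$. So if $\beta\le\epsilon/4$ and $s_0\le\epsilon/2$, success of the algorithm implies exposure at time $N+1$. There is then an $i\le N$ such that $\zs$ is exposed at time $i+1$ but not at time $i$. Consequently $\zs$ belongs to
\[
\Omega_i=\bigcup_{E\in\cE_i,\ E'\in\cE_{i+1}}\big\{z:\ |P_Ez|^2\le s_0\le|P_{E'}z|^2,\ \text{ \eqref{eq:flat} holds for }(W_i,U_i,E)\big\}.
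\]
This set is determined by $\cF_i$.

\emph{Comparing likelihoods.} Fix $z$ in one of the sets in this union, and write $W=W_i$, $U=U_i$. Define linear maps $A,A_\circ:\R^n\to\R^n\otimes\cH$ by
\[
Aw=w\otimes\phi(b+\zeta),\qquad A_\circ w=w\otimes\big(\phi(b)+D\phi(b)\zeta\big)+\tfrac12P_Uw\otimes D^2\phi(b)[\zeta,\zeta].
\]
Since $\zeta\perp b$, the three Taylor terms are orthogonal, with squared norms $\xi(t)$, $\xi'(t)(1-t)$ and $\xi''(t)(1-t)^2/2$. Hence $m^\circ=A_\circ^*G$ and $S^\circ=R_0(0)I-A_\circ^*A_\circ$. It follows that $\ell_W(a+z)$ and $\E_\QQ[\ell^\circ_{U,E}(z)\mid\cF_i]$ are Gaussian densities at $y$, with respective parameters
\[
(m_1,S_1)=(A^*P_WG,\ R_0(0)I-A^*P_WA),\qquad(m_2,S_2)=(A_\circ^*P_WG,\ R_0(0)I-A_\circ^*P_WA_\circ).
\]
For a unit vector $w$, the tensor $(A-A_\circ)w$ is a bounded linear combination of the product tensors in the definition of flatness. Thus $\|S_1-S_2\|\le C\beta$. Also $S_2\succeq S^\circ\succeq R_2(t)I$, so $S_1\succeq R_2(t)I/2$ for small $\beta$. By (i) and (ii), both $\ell_W(a+z)$ and $\ell^\circ_{U,E}(z)$ are therefore at most $e^{C'd}\ell_0$, where $C'$ does not depend on $L$. We fix $L=C'+2$.

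The same product tensors are orthogonal to $W_0$ by \eqref{eq:W0}. Apply Lemma~\ref{lem:small} under $\QQ$ to the spaces $W_i\cap W_0^\perp$. Outside an $\cF_i$-measurable event of probability $e^{-Ld}$, it gives $|m_1-m_2|\le C\sqrt{\beta d}$. It also gives $|y-m_1|\le C\sqrt d$, because
\[
y-m_1=r-Jz-(P_{W\cap W_0^\perp}G)\big(\phi(a+z)-\phi(a)-D\phi(a)z\big).
\]
Outside that event, comparison of the two densities yields
\begin{equation}\label{eq:compare}
\ell_W(a+z)\le e^{C\sqrt\beta d}\ \E_\QQ[\ell^\circ_{U,E}(z)\mid\cF_i].
\end{equation}

\emph{Conclusion.} By Lemma~\ref{lem:cond},
\[
\PP[\cS,\ \zs\in\Omega_i\mid\cF_0]=\frac1{\ell_0}\,\E_\QQ\Big[\mathbf 1_\cS\int_{\Omega_i}\ell_{W_i}(a+z)\,d\pi(z)\Big].
\]
Split $\Omega_i$ into its at most $4e^{2\beta d}$ pieces. On each, apply \eqref{eq:compare} and then Proposition~\ref{prop:barrier}. On the two exceptional events, use the bound $e^{C'd}\ell_0$. The right side is at most
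\[
e^{C\sqrt\beta d}\Big(e^{-\kappa s_0d/8+Cs_0^{3/2}d}+e^{-d}\Big).
\]
Choose $s_0$ so that $C\sqrt{s_0}\le\kappa/16$, and then choose $\beta$ so small that the bound decays exponentially in $d$. Summing over $i\le N$ and adding $\PP[\cS^c]=o(1)$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}

By \eqref{eq:W0}, the derivatives of $F$ of order at least two along $V^\perp$ coincide under $\QQ$ with those of $F'$. So do the first derivatives along $V^\perp$, after projection onto $Y^\perp$.

Fix $\Delta\in E$ with $s=|\Delta|^2\le s_0$. Put
\[
b=a+\Delta,\quad t=q+s,\quad\tau=1-t,\quad r_b=y-F(b),\quad J_b=DF(b)|_{V^\perp}.
\]
Let $u,v$ and $\Lambda_b=\Lambda(t,\rho)$ be given by \eqref{eq:uv} with $\rho=P_Ur_b$. Since $r\in U$, we have $|\rho-r|\le C\sqrt{sd}$. By (i), \eqref{eq:stab} and \eqref{eq:qbar}, Lemma~\ref{lem:rmt}(b) applies when $s_0$ and $\beta$ are small. Let $\mathcal L$ be the value of \eqref{eq:logpot}.

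Under $\pi$, the density of $\Delta$ on $E$ is at most $e^{o(d)}(\tau/(1-q))^{d/2}$. Given $\Delta$, the vector $\zeta$ is uniform on the sphere of radius $\sqrt\tau$ in $Z=(V+E)^\perp$.

\paragraph{A quadratic upper bound.}
For any vectors $f,w$ we have $-\frac12f^\top(S^\circ)^{-1}f\le-\ip wf+\frac12w^\top S^\circ w$. Take $f=y-m^\circ$ and $w=(r_b-P_U^\perp J_b\zeta)/R_1$, where $R_j=R_j(t)$. Since $R_1-R_2=\xi''(t)\tau^2/2$, this gives
\begin{align*}
\log\ell^\circ_{U,E}(z)\le{}&-\frac n2\log(2\pi R_1)-\frac{|r_b|^2}{2R_1}-\frac{v^2\tau^2d}4+\frac{\ip{r_b}{J_b\zeta}}{R_1}\\
&-\frac{|P_U^\perp J_b\zeta|^2-\ip\rho{D^2F(b)[\zeta,\zeta]}}{2R_1}+C\beta d .
\end{align*}
Set $\widetilde J=P_U^\perp J_b+P_UJ$. On $\Omega$ we have $|P_U^\perp J_b\zeta|^2\ge|\widetilde J\zeta|^2-\beta^2d$. Define a quadratic form on $Z$ and a scalar by
\begin{align*}
Q_b&=\big(\widetilde J^\top\widetilde J-\ip\rho{D^2F(b)}\big)/R_1+\Lambda_bdI,\\
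\Theta(b)&=\frac d2\log\frac{1-t}{1-q}-\frac n2\log(2\pi R_0(t))-\frac{|r_b|^2}{2R_1(t)}.
\end{align*}
The function $\Theta$ is the TAP free energy \cite{TAP} of the model. Using $|\zeta|^2=\tau$, $1+u\tau=R_0/R_1$ and \eqref{eq:logpot}, we obtain on $\Omega$
\begin{equation}\label{eq:quad}
\log\Big[\Big(\frac\tau{1-q}\Big)^{d/2}\ell^\circ_{U,E}(z)\Big]\le\Theta(b)+\frac d2(\mathcal L+1+\log\tau)+\frac{\ip{r_b}{J_b\zeta}}{R_1}-\frac12\zeta^\top Q_b\zeta+C\beta d .
\end{equation}

\paragraph{Expansion at the warm start.}
Taylor's formula, \eqref{eq:deriv} and (iii) give
\[
|r_b|^2=|r|^2+\Delta^\top(J^\top J-H)\Delta+O((s^{3/2}+\beta)d).
\]
We have $R_0'(t)=-\xi'(t)$ and $R_1'(t)=-\xi''(t)(1-t)$. So, with the residual held fixed at $r$, the derivative of $\Theta$ in $t$ at $t=q$ is $-d\Lambda(q,r)/2+o(d)$. Together with (ii), this shows
\[
\Theta(b)\le\log\ell_0-\tfrac12\Delta^\top Q\Delta+C(s^{3/2}+\beta)d .
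\]
In the same way, using $\Delta\perp\zeta$,
\[
\ip{r_b}{J_b\zeta}/R_1=-\Delta^\top Q\zeta+\ip{f_b}\zeta,\qquad|f_b|\le C(s+\beta)d,
\]
where $f_b$ does not depend on $\zeta$. Moreover, $Q_b$ is within $C\sqrt s\,d$ of the restriction of $Q$ to $Z$ in operator norm.

Let $\widetilde Q$ be the form on $V^\perp=E\oplus Z$ obtained from $Q$ by replacing its $Z$ block with $Q_b$. By (iv), $\widetilde Q\succeq\kappa dI/2$ for small $s_0$. Hence $\widehat Q=\widetilde Q-\frac{\kappa d}4P_{E'}\succeq\kappa dI/4$. Since $|P_{E'}z|^2\ge s_0$ on $\Omega$, the right side of \eqref{eq:quad} is at most
\begin{equation}\label{eq:tilt}
\log\ell_0-\frac{\kappa s_0d}8+C(s_0^{3/2}+\beta)d+\frac d2(\mathcal L+1+\log\tau)+\psi(\zeta),
\end{equation}
where $\psi(\zeta)=-\frac12(\Delta+\zeta)^\top\widehat Q(\Delta+\zeta)+\ip{f_b}\zeta$.

\paragraph{The Gaussian integral.}
The function $\psi$ is $Cd$-Lipschitz on the unit ball. Thicken the sphere to a shell of width $1/d$, whose volume is $(2\pi e\tau/d)^{d/2}e^{o(d)}$, and extend the integral to all of $Z$. This gives
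\[
\log\E_\zeta e^{\psi(\zeta)}\le-\frac d2(1+\log\tau)-\frac12\log\det(\widehat Q|_Z/d)+\max_Z\psi+o(d).
\]
Here $\max_Z\psi\le2|f_b|^2/(\kappa d)\le C(s_0+\beta)^2d$.

The matrix $\widehat Q|_Z/d$ has spectrum in $[\kappa/4,C]$. Up to a perturbation of rank $O(\beta d)$, it is the restriction to $Z$ of the matrix in Lemma~\ref{lem:rmt}(a), shifted by $\Lambda_b$. Apply that lemma and eigenvalue interlacing to the logarithm with its argument clipped to $[\kappa/4,C]$. For large $C$, this bounded Lipschitz function dominates the logarithm on the shifted support of $\nu_{u,v}$. Therefore
\[
\log\det(\widehat Q|_Z/d)\ge d\mathcal L-C\beta d .
\]
After averaging over $\zeta$, the last two terms of \eqref{eq:tilt} thus contribute at most $C(s_0^2+\beta)d$. Integrating over $\Delta$, which ranges over a ball of bounded dimension, completes the proof.\qed

\section{Omitted Proofs from Section~\ref{sec:main}}\label{sec:omitted}

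\subsection{Proof of Lemma~\ref{lem:small}}
After orthonormalization, the outcomes are independent standard Gaussians. So for fixed $T$ and $\lambda$, the process $\exp(\lambda\ip{P_{W_i}G'}T-\lambda^2|P_{W_i}T|^2/2)$ is a martingale of mean one. By the maximal inequality, with probability at least $1-2e^{-B}$,
\[
|\ip{P_{W_i}G'}T|\le\lambda|P_{W_i}T|^2/2+B/\lambda\qquad\text{for all }i.
\]
Let $D=n+d$. Choosing all factors from $\beta$-nets produces at most $e^{CD/\beta}$ tensors. Moving each factor of $T$ to its net changes $T$ by at most $(P+1)\beta$ in norm. It changes $\ip{P_{W_i}G'}T$ by at most $(P+1)\beta$ times the supremum of this quantity over product tensors.

A union bound with mesh $1/(2P+2)$, $\lambda=\sqrt D$ and $B=CD$ proves the first claim. A second one with mesh $\beta$, $\lambda=\sqrt D\beta^{-3/2}$ and $B=CD/\beta$ proves the second.\qed

\subsection{Proof of Lemma~\ref{lem:reg}}
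A \emph{test} is a finite set of pairs $(f,\delta)$, with $f\in\R^d$ a unit vector and $\delta>0$ a threshold. A vector $z$ \emph{passes} if $|\ip fz|\le\delta$ for all pairs. The \emph{$\theta$-weight} of the test is $\sum e^{-\theta\delta^2d}$.

Consider a tensor product of $k$ factors, each equal to $\R^d$ except that the first may be $\R^n$. Given a test and a subspace $U\subset\R^n$, call $(z_1,\dots,z_k)$ \emph{admissible} if all factors have norm at most one, the $\R^d$ factors pass the test, and the $\R^n$ factor, if present, is orthogonal to $U$.

\begin{lemma}\label{lem:tensor}
For all $k\ge0$ and $\beta,\theta,\iota>0$ there are $c,\delta_0>0$ such that the following holds for large $d$. Let $A$ be a linear map from such a tensor product to a Euclidean space, with $\|A\|\le1$ and $\|A\|_F^2\le cd^k$. Then there are a subspace $U$ with $\dim U\le\iota d$, and a test with $\theta$-weight at most $\iota$ and thresholds at least $\delta_0$, such that $|A(z_1\otimes\dots\otimes z_k)|\le\beta$ for all admissible tuples.
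\end{lemma}
\begin{proof}
We induct on $k$. If $k=0$, take $c\le\beta^2$. If the only factor is $\R^n$, let $U$ be spanned by the right singular vectors with singular value above $\beta$. There are at most $cd/\beta^2$ of them.

Otherwise the last factor is $\R^d$. Let $D=n+d$, and fix a constant $\varsigma\ge1$ with $kD/\varsigma^2\le\theta\beta^2d/32$. For nonempty $I\subset[k]$, define a map on the factors outside $I$ by
\[
A_I(T)=D^{-|I|/2}\big(A(T\otimes e_{\mathbf i})\big)_{\mathbf i},
\]
where $e_{\mathbf i}$ runs over the coordinate basis of the factors in $I$. Then $\|A_I\|\le1$ and $\|A_I\|_F^2\le cd^{k-|I|}$. Apply the induction hypothesis to each $A_I$ with parameters $(\beta',\theta,2^{-k}\iota)$, where $2^k\varsigma^{2k}\beta'^2=\beta^2/32$. Take the sum of the subspaces and the union of the tests.

Let $z=(z_i)$ be admissible for these, and abbreviate $A(z)=A(z_1\otimes\dots\otimes z_k)$. Let $g=(g_i)$ have independent $\mathcal N(0,\varsigma^2/D)$ coordinates. Expanding the tensor product,
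\[
\E|A(z+g)-A(z)|^2=\sum_{I\ne\emptyset}\varsigma^{2|I|}\Big|A_I\Big(\bigotimes_{i\notin I}z_i\Big)\Big|^2\le\beta^2/32 .
\]
Thus $z+g$ lies in $B_z=\{x:|A(x)-A(z)|\le\beta/4\}$ with probability at least $1/2$. The density of $z+g$ relative to $g$ has second moment at most $e^{kD/\varsigma^2}$. By Cauchy--Schwarz, $\PP[g\in B_z]\ge\frac14e^{-kD/\varsigma^2}$. The sets $B_z$ and $B_{z'}$ are disjoint when $|A(z)-A(z')|>\beta/2$. Hence the admissible values $A(z)$ have a $\beta/2$-net of size at most $4e^{kD/\varsigma^2}$.

For each nonzero net point $o$, view $A^*o/|o|$ as a matrix $M_o$ whose rows are indexed by the last factor. Then $\|M_o\|_F\le1$. Add its $d$ left singular vectors to the test, with threshold $\beta/4$. The total added weight is at most $4d\,e^{kD/\varsigma^2-\theta\beta^2d/16}$, which tends to zero.

Let $z$ be admissible for the enlarged test, and let $o$ be a net point within $\beta/2$ of $A(z)$. If $o=0$, we are done. Otherwise $|\ip{A(z)}{o/|o|}|\le|M_o^\top z_k|\le\beta/4$. The component of $A(z)$ orthogonal to $o$ has norm at most $\beta/2$, so $|A(z)|\le\beta$.
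\end{proof}

We now prove Lemma~\ref{lem:reg}. Fix $p$ and three of the $p+1$ slots of $\R^n\otimes(\R^d)^{\otimes p}$. Compress $P_W$ to this summand, and let $\Gamma$ be its partial trace over the other slots. Then $\operatorname{tr}\Gamma\le\dim W$. For $T$ on the three slots and $|T'|\le1$ on the others, we have $|P_W(T\otimes T')|^2\le\ip T{\Gamma T}$.

Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\beta^2/4$. Its rank is at most $4cd^3/\beta^2$. For $|T|\le1$, splitting $T$ into $\Pi T$ and $T-\Pi T$ gives
\[
|P_W(T\otimes T')|\le|\Pi T|+\beta/2 .
\]
Apply Lemma~\ref{lem:tensor} to each such $\Pi$, with $k=3$ and parameters $(\beta/2,\beta,\iota)$. Let $U$ be the sum of $\spn(r)$ and the resulting subspaces, and take the union of the tests. Every vector in the unit ball that passes is then $\beta$-flat.

Add to the test a $\frac12$-net of the unit sphere of $J^\top U$, with threshold $\beta/(2C_0)$. This net has at most $5^{\dim U}$ elements, and passing now also implies $|P_UJ\zeta|\le\beta\sqrt d$. For small $\iota$ and large $d$, we have $\dim U\le\beta d$, and the whole test has $\beta$-weight at most $1/2$.

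Given $z$, start with $E=0$. While $z-P_Ez$ violates a pair $(f,\delta)$, add $P_V^\perp f$ to $E$. This increases $|P_Ez|^2$ by more than $\delta^2$. The procedure therefore stops after boundedly many steps, and the pairs used satisfy $\sum\delta_j^2\le1$. The number of such sequences of pairs is at most
\[
e^{\beta d}\sum_{l\ge0}\Big(\sum_{(f,\delta)}e^{-\beta\delta^2d}\Big)^l\le2e^{\beta d}.
\]
Let $\cE$ consist of the subspaces they generate.\qed

\subsection{Proof of Lemma~\ref{lem:rmt}}
For (a), fix $(b,\rho)$. Restricted to $b^\perp$, the matrix has the law of $uX^\top X/d-vM$, with at most one dimension removed. Call $(X,M)$ typical if $\|X\|\le C\sqrt d$ and the spectral distribution is within $\beta/4$ of $\nu_{u,v}$. This has probability at least $1/2$ for large $d$.

By Gaussian concentration, for any fixed $L'$, with probability at least $1-e^{-L'd}$ the pair $(X/\sqrt d,M)$ is within Frobenius distance $O_{L'}(1)$ of a typical pair. By the Hoffman--Wielandt inequality, the two spectral distributions then differ by $o(1)$. Take a union bound over a net of small constant mesh for $(b,\rho/\sqrt d)$, with $L'$ large. The bound \eqref{eq:deriv} extends the conclusion to all $(b,\rho)$.

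For (b), observe that $-g^2\Lambda'_{u,v}(g)=1-v^2g^2-\alpha(ug/(1+ug))^2$ is nonincreasing in $g$. Hence $\Lambda'_{u,v}<0$ on $(0,\tau]$. Its inverse function continues the Stieltjes transform analytically, with real values, along $[\Lambda_{u,v}(\tau),\infty)$. The Stieltjes inversion formula gives the claim about the support. Now regard both sides of \eqref{eq:logpot} as functions of $\Lambda$ on this half-line, with $\tau=\Lambda_{u,v}^{-1}(\Lambda)$. Both have derivative $\tau$, and both equal $\log\Lambda+o(1)$ at infinity. They are therefore equal.\qed

\subsection{Proof of Proposition~\ref{prop:warm}}\label{sec:warm}
We use an orthogonalized form of AMP. Let $\eta\ge0$, where $\eta>0$ if $c_1=0$. Define
\[
\frac{q_0}{1-q_0}=\eta,\qquad\frac{q_{k+1}}{1-q_{k+1}}=\eta+\gamma(q_k).
\]
Since $\gamma$ is strictly increasing, $q_k$ increases strictly to the first solution of $h(q)=\eta$, or to $1$ if there is none.

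Let $a_0$ be uniform among vectors with $|a_0|^2=\ip{a_0}\xs=q_0$. Put $V_0=\spn(a_0)$ and $w_{-1}=0$, and let $Y_k=\spn(w_0,\dots,w_k)$. For $k\ge0$ set
\begin{equation}\label{eq:iter}
\begin{aligned}
r_k&=y-F(a_k),&w_k&=w_{k-1}+P_{Y_{k-1}}^\perp r_k/R_0(q_k),\\
g_k&=P_{V_k}^\perp DF(a_k)^\top w_k,\qquad&V_{k+1}&=V_k+\spn(g_k),\qquad a_{k+1}=P_{V_{k+1}}\xs .
\end{aligned}
\end{equation}
Step $k$ measures $F(a_k)$ and then $g_k$. The iteration uses $\xs$, which Lemma~\ref{lem:cond} permits. Terms with index $-1$ are zero below. Write $\tau_k=1-q_k$ and $\bar\chi_k=\gamma(q_k)-\gamma(q_{k-1})>0$.

\begin{lemma}[State Evolution]\label{lem:se}
For each fixed $k$, in probability,
\begin{gather}
|a_k|^2\to q_k,\qquad\frac{|w_k|^2}n\to\frac1{R_0(q_k)},\qquad r_k=R_0(q_k)w_k-\tau_k\xi'(q_{k-1})w_{k-1}+o(\sqrt d),\label{eq:se1}\\
\ip{g_k}\xs/d\to\bar\chi_k\tau_k,\qquad|g_k|^2/d^2\to\bar\chi_k+\bar\chi_k^2\tau_k .\label{eq:se2}
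\end{gather}
\end{lemma}
\begin{proof}
Both $(a_j)$ and $(w_j)$ have orthogonal increments. Put $\xi_j'=\xi'(|a_j|^2)$. For $j\le k$ and $z\in V_k^\perp$, define
\begin{gather*}
T_j(z)=w_j\otimes D\phi(a_j)z-w_{j-1}\otimes D\phi(a_{j-1})z,\\
\bar w_j=\xi_j'w_j-\xi_{j-1}'w_{j-1},\qquad\chi_j=\xi'_j|w_j|^2-\xi'_{j-1}|w_{j-1}|^2=\ip{\bar w_j}{w_k}.
\end{gather*}
The identity $\ip{D\phi(a_i)z}{D\phi(a_j)z'}=\xi'_{\min(i,j)}\ip z{z'}$ gives
\[
\ip{T_i(z)}{T_j(z')}=\mathbf 1_{i=j}\,\chi_j\ip z{z'},\qquad T_j(z)\,\phi(a_k+z')=\ip z{z'}\bar w_j .
\]
Also $\ip G{T_j(z)}$ is zero for $j<k$, and equals $\ip{g_k}z$ for $j=k$.

Let $W$ be the measured span just before $g_k$ is measured (the case $i=k-1$) or just after (the case $i=k$). Relative to $V_k$, it is the orthogonal sum of the spaces $T_j(V_k^\perp)$ for $j\le i$ and a subspace of $\R^n\otimes\cH_0$ containing $\R^n\otimes\phi(a_k)$. Hence, for $z,z'\in V_k^\perp$,
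\begin{equation}\label{eq:mK}
\begin{aligned}
m_W(a_k+z)&=F(a_k)+\mathbf 1_{i=k}\,\ip{g_k}z\,\bar w_k/\chi_k,\\
K_W(a_k+z,a_k+z')&=\big[\xi(|a_k|^2+\ip z{z'})-\xi(|a_k|^2)\big]I-\ip z{z'}\sum_{j\le i}\bar w_j\bar w_j^\top/\chi_j .
\end{aligned}
\end{equation}
The last sum maps $w_k$ to $\xi_i'w_i$. Moreover $S_W(\xs)\succeq R_1(|a_k|^2)I$, since nothing in $\R^n\otimes\cH_j$ with $j\ge2$ has been measured.

We now induct. For $k=0$, \eqref{eq:se1} holds because $r_0\sim\mathcal N(0,R_0(q_0)I)$. Suppose it holds up to $k$. Then $\chi_k/d\to\bar\chi_k$. In the case $i=k-1$, \eqref{eq:se1} says that $y-m_W(\xs)=S_W(\xs)w_k+o(\sqrt d)$. So the vector $\omega$ of Lemma~\ref{lem:cond} satisfies
\begin{equation}\label{eq:omega}
\omega=w_k+o(\sqrt d).
\end{equation}
By \eqref{eq:cond}, $g_k$ is conditionally Gaussian on $V_k^\perp$. Its mean is $(\chi_k+o(d))(\xs-a_k)$, and its covariance is $\chi_kI$ minus a positive semidefinite matrix of rank one. This proves \eqref{eq:se2}. It follows that
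\[
1-|a_{k+1}|^2=1-|a_k|^2-\frac{\ip{g_k}\xs^2}{|g_k|^2}\longrightarrow\frac{\tau_k}{1+\bar\chi_k\tau_k}=\tau_{k+1}.
\]

In the case $i=k$, \eqref{eq:se2} and \eqref{eq:mK} give
\[
y-m_W(\xs)=r_k-\tau_k\bar w_k+o(\sqrt d)=R_1(q_k)w_k+o(\sqrt d)=S_W(\xs)w_k+o(\sqrt d),
\]
so \eqref{eq:omega} holds again. We also have $m_W(a_{k+1})=m_W(\xs)$, because $\ip{g_k}{a_{k+1}}=\ip{g_k}\xs$.

Let $\delta=\xi(q_{k+1})-\xi(q_k)$. The conditional mean of $F(a_{k+1})$ is
\[
m_W(a_{k+1})+K_W(a_{k+1},\xs)\,\omega=m_W(\xs)+\big[\delta-(q_{k+1}-q_k)\xi'(q_k)\big]w_k+o(\sqrt d).
\]
Its conditional covariance is bounded, preserves $Y_k$, and equals $(\delta-\delta^2/R_0(q_k)+o(1))I$ on $Y_k^\perp$. Therefore
\[
r_{k+1}=\big[R_0(q_{k+1})-\tau_{k+1}\xi'(q_k)\big]w_k+f+o(\sqrt d),\qquad f\perp Y_k,\quad\frac{|f|^2}n\to\frac{\delta R_0(q_{k+1})}{R_0(q_k)}.
\]
Thus $w_{k+1}=w_k+f/R_0(q_{k+1})+o(\sqrt d)$. Since $\delta=R_0(q_k)-R_0(q_{k+1})$, this gives \eqref{eq:se1} for $k+1$.
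\end{proof}

Take $\eta=h(\bar q)$, so that $q_k\uparrow\bar q$ by \eqref{eq:qbar}. For a large fixed $k$, stop the iteration just after measuring $F(a_k)$. Let $\cF_0$ be generated by $y$, $a_0,\dots,a_k$ and the outcomes so far. Let $W_0$ be the measured span, and put $V=V_k$, $Y=Y_k$, $a=a_k$. Then \eqref{eq:W0} holds, and \eqref{eq:mK} shows that $\ell_{W_0}(a+z)$ is constant on the sphere. The construction is equivariant under orthogonal transformations of $\R^d$, and all the revealed vectors of $\R^d$ lie in $V$. Hence $\zs$ is conditionally uniform.

Let $\epsilon_k$ denote any quantity that tends to zero in probability when first $d\to\infty$ and then $k\to\infty$. Lemma~\ref{lem:se} gives
\[
|w_k-w_{k-1}|\le\epsilon_k\sqrt d,\qquad|r-R_1(\bar q)w_k|\le\epsilon_k\sqrt d,\qquad|J^\top w_k|=|g_k|\le\epsilon_kd .
\]
With \eqref{eq:deriv}, these prove (i) and (iii) for large $k$. For (ii), use $S_{W_0}(\xs)\preceq R_0(q)I$ together with $\ip r\omega=|r|^2/R_1(q)+\epsilon_kd$, which follows from \eqref{eq:omega}.

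\paragraph{Proof of (iv).}
Let $\tau=1-\bar q$. With all functions evaluated at $\bar q$, put
\[
u=\xi'/R_1,\qquad u'=\xi'/R_0=u/(1+u\tau),\qquad v^2=\alpha\xi''/R_0.
\]
Condition on $\cF_0$ and $\xs$, and let $\hat z=\zs/|\zs|$. The entries of $P_Y^\perp J$ and of $\ip{w_k}{D^2F(a)}|_{V^\perp}$ are measurements orthogonal to $W_0$, and the two families are orthogonal to each other.

By \eqref{eq:cond}, conditioning on $y$ affects only the column $\hat z$ of the first matrix and the entry $(\hat z,\hat z)$ of the second. That column has mean zero, since $\omega\in Y$, and covariance $\xi'(q)R_1(q)/R_0(q)$ times the identity on $Y^\perp$. That entry has mean $\xi''(q)(1-q)\ip{w_k}\omega$ and variance $O(d)$. Consequently, uniformly over unit vectors $\zeta\in V^\perp$,
\begin{equation}\label{eq:Qform}
\zeta^\top Q\zeta/d\ \ge\ |X\zeta|^2-v\,\zeta^\top M\zeta-v^2\tau\ip\zeta{\hat z}^2+\Lambda_{u,v}(\tau)-\epsilon_k .
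\end{equation}
Here $M$ is GOE. The independent Gaussian matrix $X:V^\perp\to Y^\perp$ has independent entries, of variance $u'/d$ in the column $\hat z$ and $u/d$ elsewhere.

Fix $c=\ip\zeta{\hat z}$ and $\mu>0$, and let $\bar u=u(1-c^2)+u'c^2$. For unit vectors $f\in Y^\perp$, compare the process $2\mu\ip f{X\zeta}-v\zeta^\top M\zeta$ with
\[
2d^{-1/2}\Big(\mu\sqrt{\bar u}\,\ip f{\mathsf g}+\sqrt{u\mu^2+v^2}\,\ip{\zeta-c\hat z}{\mathsf g'}\Big),
\]
where $\mathsf g,\mathsf g'$ are independent standard Gaussian vectors. For unit vectors we have
\[
|f\otimes x-f'\otimes x'|^2\le|f-f'|^2+|x-x'|^2,\qquad1-\ip\zeta{\zeta'}^2\le|\zeta-\zeta'|^2.
\]
So the increments of the first process have variance at most those of the second,, with equality when $\zeta=\zeta'$. Under these conditions, Gordon's inequality \cite{Gor} says that $\E\min_\zeta\max_f$ is at least as large for the first process as for the second.

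Combine this with Gaussian concentration and $|X\zeta|^2\ge2\mu|X\zeta|-\mu^2$. For every $g>0$, with high probability,
\begin{align*}
\min_\zeta\big(|X\zeta|^2-v\zeta^\top M\zeta\big)&\ge2\mu\sqrt{\alpha\bar u}-\mu^2-2\sqrt{(1-c^2)(u\mu^2+v^2)}-o(1)\\
&\ge2\mu\sqrt{\alpha\bar u}-(1+ug)\mu^2-(1-c^2)/g-v^2g-o(1).
\end{align*}
Choose $\mu=\sqrt{\alpha\bar u}/(1+ug)$. A fine grid makes the estimate uniform in $c$. Then \eqref{eq:Qform} becomes
\[
\zeta^\top Q\zeta/d\ \ge\ \Lambda_{u,v}(\tau)-\Lambda_{u,v}(g)+c^2\Big[\frac1g-v^2\tau-\frac{\alpha(u-u')}{1+ug}\Big]-\epsilon_k .
\]
At $g=\tau$, the bracket equals $\tau h'(\bar q)>0$. Also $\Lambda'_{u,v}(\tau)=-h'(\bar q)<0$. So for $g$ slightly above $\tau$, both the bracket and the first difference are positive. Neither depends on $k$. Taking $\kappa$ to be half of that difference proves (iv).\qed

\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

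\paragraph{Part (a).}
If $c_1=0$, then $q_\circ=0$ and any fixed unit vector suffices. Otherwise run \eqref{eq:iter} with $\eta=0$, so that $a_0=0$ and $q_k\uparrow q_\circ$. Replace the only step that uses $\xs$ by
\[
a_{k+1}=a_k+\sqrt{q_{k+1}-q_k}\;g_k/|g_k| .
\]
Each iteration then costs two gradient queries.

By \eqref{eq:se2}, the original iteration obeys this rule up to an error $o(1)$. By Lemma~\ref{lem:se}, its quantities $|g_j|/d$ and $|w_j-w_{j-1}|/\sqrt d$ have positive limits. The normalizations and projections in \eqref{eq:iter} are therefore locally Lipschitz in $(a_j,w_j/\sqrt d,g_j/d)$, with constants independent of $d$. By \eqref{eq:deriv}, so are the oracle answers. Induction shows that the two iterations differ by $o(1)$ in these variables for each fixed $k$. Hence $\xh=a_k/|a_k|$ satisfies $\ip\xh\xs\to\sqrt{q_k}$, and it remains to take $k$ large.

\paragraph{Part (b).}
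The function $f(x)=\ip y{F(x)}$ is a cubic polynomial with $f(0)=0$. The coordinates of $\nabla f(x)=DF(x)^\top y$ are quadratic, so $\binom{d+2}2$ gradient queries determine $f$ by interpolation. Let $\xh$ maximize $f$ over the unit sphere.

Given $\xs$ and $y$, Lemma~\ref{lem:cond} gives
\[
f(x)=\frac{|y|^2}{R_0(0)}\,\xi(\ip x\xs)+f_0(x),
\]
where $f_0$ is a centered Gaussian process. Its variance is at most $\xi(1)|y|^2$, and
\[
\E(f_0(x)-f_0(x'))^2\le|y|^2\,|\phi(x)-\phi(x')|^2\le|y|^2\xi'(1)\,|x-x'|^2
\]
for unit vectors $x,x'$. The Sudakov--Fernique inequality and Gaussian concentration give $\max f_0\le|y|\sqrt{\xi'(1)d}+o(d)$ and $f_0(\xs)=o(d)$. Since $|y|^2/n\to R_0(0)$, the inequality $f(\xh)\ge f(\xs)$ yields the claim.\qed

\end{document}
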